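\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\GSIP}{{\normalfont\textsf{GSIP}}}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Exmp}{Example}
\newtheorem*{Rem}{Remark}

\title{Stable Invitations: A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organizer must choose guests among agents who each require at most $\alpha$ others to come, require at most $\beta$ others to stay away, and accept only certain event sizes. Lee and Shoham classified the complexity of finding a largest stable, or individually rational, invitation when agents are truthful. The problem is solvable in polynomial time if $\alpha+\beta\le 1$, or if $\beta=0$ and every size is acceptable, and it is NP-hard in the remaining cases. We give a short, self-contained proof of the whole classification. One reduction from Independent Set covers all hard cases with $\beta\ge1$, one elimination rule covers all nontrivial easy cases, and a standard reduction from Clique covers the rest.
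\end{abstract}

\section{Introduction}

Suppose that the date of a dinner has been announced and the host must now settle the guest list. One candidate will come only with her partner, another will not share a table with a rival, and a third dislikes crowds. A list is \emph{individually rational} if everyone on it is willing to come. It is \emph{stable} if, in addition, nobody left off would like to join. The host wants the longest such list.

Lee and Shoham~\cite{LS} named this the \emph{General Stable Invitation Problem} (\GSIP). Their main result, for truthful agents, locates the boundary of tractability. Let each agent need at most $\alpha$ others and reject at most $\beta$ others. The problem is in P when $\alpha+\beta\le1$, and it is trivial when $\beta=0$ and agents accept every size. Otherwise it is NP-complete, and for $\beta\ge1$ this holds even when agents accept every size. The boundary is the same for both solution concepts. In~\cite{LS} the classification is assembled from three hardness theorems, an algorithm for $\alpha=\beta=0$, and two dynamic programs on trees attached to cycles.

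Our proof is shorter because it does not separate needing from rejecting, or stability from individual rationality. For hardness with $(\alpha,\beta)=(1,1)$ or $(0,2)$, we build an instance in which needing one agent has the same effect as rejecting another, and in which some largest individually rational invitation is stable. A single count then gives all four hardness statements. For the easy cases, we observe that if everyone names at most one other agent, then someone is named at most once. That agent can be eliminated without leaving the class of problems, so no analysis of trees or cycles is needed. The only outside fact we use is that Clique, and hence Independent Set, is NP-complete~\cite{Karp}.

Section~\ref{sec:related} describes earlier work and the ideas we borrow. Section~\ref{sec:gsip} gives the model and the proof, ending with the classification (Theorem~\ref{thm:main}). Section~\ref{sec:end} summarizes what has been simplified.

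\section{Related Work}\label{sec:related}

The classification is Table~1 of Lee and Shoham~\cite{LS}, whose case $\alpha=\beta=0$ also follows from the work of Darmann et al.~\cite{GASP} on group activity selection. Lee and Vassilevska Williams~\cite{LVW} refined it from the viewpoint of parameterized complexity. Eiben et al.~\cite{EGO} studied a common generalization of invitations and activity selection under structural restrictions on the interactions between agents. The hardness proofs and the details of the dynamic programs are deferred in the arXiv text of~\cite{LS} to a long version. We have not been able to consult that version, or the full proofs in \cite{LVW,EGO}, so our comparison with these works rests on their statements and on the sketches in~\cite{LS}.

The work closest to our first reduction comes from graph theory. When $\alpha=0$ and every size is acceptable, individually rational invitations are the independent sets of the rejection digraph, and stable invitations are its kernels. Poljak~\cite{Poljak} showed that subdividing an edge twice raises the independence number by one, which yields hardness of the first problem for $\beta=2$. Fraenkel~\cite{Fraenkel} showed that the existence of a kernel is NP-complete at out-degree two; the simplified proof of Bang-Jensen et al.~\cite[Theorem~4.5]{BBHY} reduces from 3-SAT with a nine-vertex gadget per clause. We take Poljak's edge gadget, and the use of a mutually rejecting pair as a switch from the kernel reductions. We add a three-agent vertex gadget, which makes one argument serve for both solution concepts and for $(1,1)$ as well as $(0,2)$.

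Our algorithm is an instance of variable elimination~\cite{BB,Dechter}. General dynamic programming for bounded treewidth would also apply, but we need only one rule and no tree decomposition. Our second reduction, with heavy vertices and light edges that depend on their endpoints, is the standard one for precedence-constrained knapsack (see~\cite{GJ}). As we recall, Lee and Vassilevska Williams~\cite{LVW} use essentially the same construction for invitations. We include it to make the proof complete and claim no novelty for it.

\section{General Stable Invitation Problem}\label{sec:gsip}

\subsection{Definitions and Notation}

\begin{Def}
An instance of \GSIP\ consists of a set $N$ of $n\ge1$ agents and, for each $a\in N$, an \emph{acceptance set} $F_a\subseteq N\setminus\{a\}$, a \emph{rejection set} $R_a\subseteq N\setminus\{a\}$, and a set $Y_a\subseteq\{1,\dots,n\}$ of \emph{acceptable sizes}. We say that $a$ \emph{needs} the members of $F_a$ and \emph{rejects} the members of $R_a$. In an \emph{$(\alpha,\beta)$-instance}, $|F_a|\le\alpha$ and $|R_a|\le\beta$ for all $a$. Preferences are \emph{simple} if $Y_a=\{1,\dots,n\}$ for all $a$.
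\end{Def}

In~\cite{LS} each agent ranks the sizes together with the option of staying home. The solution concepts depend only on the set $Y_a$ of sizes ranked above that option, and any set can arise in this way.

\begin{Def}\label{def:stable}
An \emph{invitation} is a set $S\subseteq N$. It \emph{suits} $a$ if $F_a\subseteq S$ and $R_a\cap S=\emptyset$. An invitation $S$ of size $k$ is \emph{stable} if for every agent $a$:
\begin{itemize}
\item[(IR)] if $a\in S$, then $S$ suits $a$ and $k\in Y_a$;
\item[(EF)] if $a\notin S$, then $S$ does not suit $a$ or $k+1\notin Y_a$.
\end{itemize}
It is \emph{individually rational} if (IR) holds for every agent, and \emph{envy-free} if (EF) does.
\end{Def}

For either stability or individual rationality, the \emph{decision problem} asks whether there is an invitation with that property and of size at least a given number. Both decision problems are in NP, since Definition~\ref{def:stable} can be checked directly. For a graph $G=(V,E)$ and $X\subseteq V$, we write $E(X)$ for the set of edges with both ends in $X$.

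\subsection{Examples}

The following two instances are the vertex gadgets of our reductions.

\begin{Exmp}[A switch with unequal sides]
Take three agents $p,q,c$ with simple preferences. Let $p$ and $q$ reject $c$, and let $c$ reject $p$. The stable invitations are $\{p,q\}$ and $\{c\}$. Thus either side of the switch is stable, but one side is worth an extra guest.
\end{Exmp}

\begin{Exmp}[All or none]
Arrange $M\ge2$ agents in a cycle, and let each need the next. An individually rational invitation contains all of them or none, so they behave like a single agent of weight $M$.
\end{Exmp}

\subsection{The Non-strategic Case}

\subsubsection{Hardness Result}

\begin{Thm}\label{thm:hard}
For stability and for individual rationality, the decision problem is NP-hard on $(1,1)$-instances and on $(0,2)$-instances, even with simple preferences.
\end{Thm}

\begin{proof}
We reduce from the question of whether a graph $G=(V,E)$ has an independent set of size at least $t$. Create agents $p_v,q_v,c_v$ for each vertex $v$, and agents $e_{uv},e_{vu}$ for each edge $\{u,v\}$. Preferences are simple, and the constraints are these:
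\begin{itemize}
\item $p_v$ and $q_v$ reject $c_v$, and $c_v$ rejects $p_v$;
\item $e_{uv}$ and $e_{vu}$ reject each other;
\item in the $(1,1)$ version, each $e_{uv}$ also needs $c_u$; in the $(0,2)$ version, each $e_{uv}$ also rejects $p_u$.
\end{itemize}
Put $k=|V|+|E|+t$. Since stable invitations are individually rational, the following two implications prove all four statements.

\emph{An independent set $I$ with $|I|\ge t$ gives a stable invitation of size at least $k$.}
Invite $p_v$ and $q_v$ for $v\in I$, and $c_v$ for $v\notin I$. For each edge, choose one end $u\notin I$ and invite $e_{uv}$, where $v$ is the other end. No guest rejects a guest, and $c_u$ is present whenever $e_{uv}$ is, so (IR) holds. Every absent agent rejects a guest from her own triple or pair, so (EF) holds. The size is $|V|+|I|+|E|\ge k$.

\emph{An individually rational $S$ with $|S|\ge k$ gives an independent set of size at least $t$.}
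Let $X=\{v:p_v\in S\}$. The triple of $v$ contributes at most two guests if $v\in X$, and at most one otherwise, because $q_v$ rejects $c_v$. Each edge contributes at most one guest. If $u\in X$, then $p_u\in S$ and $c_u\notin S$, so in either version $e_{uv}\notin S$. Hence the edges in $E(X)$ contribute nothing, and
\[
|V|+|E|+t\;\le\;|S|\;\le\;|V|+|X|+|E|-|E(X)|.
\]
Deleting from $X$ one end of each edge in $E(X)$ leaves an independent set of size at least $|X|-|E(X)|\ge t$.
\end{proof}

\subsubsection{Easiness Result}

Describe an invitation $S$ by variables $x_a\in\{0,1\}$, with $x_a=1$ meaning $a\in S$. We count invitations by size, using polynomials in an indeterminate $z$.

\begin{Lemma}\label{lem:elim}
For each $a\in N$, let $f_a$ be a table indexed by $x_a$ and at most one other variable, with entries in $\{0,1,z\}$. Then $Z=\sum_{x\in\{0,1\}^N}\prod_{a\in N}f_a(x)$ can be computed in time polynomial in $n$.
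\end{Lemma}

\begin{proof}
We remove agents one at a time, allowing polynomials as entries. We preserve both $Z$ and the property that each table mentions its own variable and at most one other.

Suppose at least two agents remain. By averaging, some $x_a$ is mentioned by at most one table other than $f_a$. If there is such a table, call it $f_b$. If there is none, choose $b\ne a$ so that $f_a$ mentions no variable besides $x_a$ and $x_b$. In either case $x_a$ occurs only in the product $f_af_b$, and this product mentions at most one variable besides $x_a$ and $x_b$. Remove $a$ and $f_a$, and set
\[
f_b\;\leftarrow\;\sum_{x_a\in\{0,1\}}f_af_b .
\]
The new $f_b$ mentions $x_b$ and at most one other variable, and $Z$ is unchanged by distributivity. When one agent remains, $Z$ is the sum of the two entries of her table.

Each step takes a constant number of operations on polynomials. By induction, every entry of a table formed from $r$ original tables is a sum of at most $2^{r-1}$ terms $z^j$ with $j\le r$. So all degrees are at most $n$ and all coefficients are at most $2^n$.
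\end{proof}

\begin{Thm}\label{thm:easy}
Suppose that $|F_a\cup R_a|\le1$ for every agent $a$, with arbitrary preferences over sizes. In polynomial time one can count the stable invitations of each size, and find a largest one or report that there is none. The same holds for individually rational invitations.
\end{Thm}

\begin{proof}
Fix $k\in\{0,\dots,n\}$. With $k$ treated as a constant, conditions (IR) and (EF) for agent $a$ involve only $x_a$ and at most one other variable. Let $f_a=z^{x_a}$ where both conditions hold, and $f_a=0$ elsewhere. The coefficient of $z^k$ in $Z$ is then the number of stable invitations of size $k$, and Lemma~\ref{lem:elim} computes it.

Take the largest $k$ whose count is positive; if there is none, no invitation is stable. To find an invitation of that size, fix the variables in turn. We can force $x_a$ to take a given value by zeroing the entries of $f_a$ that have the other value, and one of the two choices keeps the count positive. For individual rationality, omit (EF).
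\end{proof}

\subsubsection{Instances without Rejections}

It remains to treat $\alpha\ge2$ and $\beta=0$, where the answer depends on the preferences over sizes.

\begin{Thm}\label{thm:clique}
For stability and for individual rationality, the decision problem is NP-hard on $(2,0)$-instances with arbitrary preferences.
\end{Thm}

\begin{proof}
We reduce from the question of whether $G=(V,E)$ has a clique of size $t$, where $2\le t\le|V|$. Put $M=|V|^2$ and $k=tM+\binom t2$. For each vertex create a cycle of $M$ agents, each needing the next. For each edge create one agent, who needs one member of the cycle of each end. No size other than $k$ is acceptable to anyone, and $k$ is acceptable to all (if $k\le n$).

Given a clique of size $t$, invite the cycles of its vertices and the agents of its edges. This invitation has size $k$ and is individually rational. It is stable because nobody accepts size $k+1$.

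Conversely, let $S$ be individually rational with $|S|\ge k$, so that $|S|=k$. Then $S$ consists of the whole cycles of some set $X\subseteq V$ and of $r\le|E(X)|$ edge agents. We have $|X|M+r=tM+\binom t2$, where $r$ and $\binom t2$ are both less than $M$. Therefore $|X|=t$ and $r=\binom t2$, and $X$ is a clique.
\end{proof}

\begin{Lemma}[\cite{LS}]\label{lem:full}
If preferences are simple and nobody rejects anyone, then $N$ is stable.
\end{Lemma}

\begin{proof}
The invitation $N$ suits every agent, its size is acceptable, and nobody is left out.
\end{proof}

\subsubsection{The Classification}

\begin{Thm}[Lee and Shoham]\label{thm:main}
Fix integers $\alpha,\beta\ge0$. For stability and for individual rationality, the decision problem on $(\alpha,\beta)$-instances has the complexity shown in Table~\ref{tbl}. In each case marked {\normalfont P}, a largest invitation of the required kind can be found in polynomial time whenever one exists.
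\end{Thm}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
 & \multicolumn{3}{c|}{Simple preferences} & \multicolumn{3}{c|}{Arbitrary preferences}\\ \cline{2-7}
 & $\beta=0$ & $\beta=1$ & $\beta\ge2$ & $\beta=0$ & $\beta=1$ & $\beta\ge2$\\ \hline
$\alpha=0$ & P & P & NP-C & P & P & NP-C\\ \hline
$\alpha=1$ & P & NP-C & NP-C & P & NP-C & NP-C\\ \hline
$\alpha\ge2$ & P & NP-C & NP-C & NP-C & NP-C & NP-C\\ \hline
\end{tabular}
\caption{The classification for both solution concepts (NP-C means NP-complete).}
\label{tbl}
\end{table}

\begin{proof}
If $\alpha+\beta\le1$, apply Theorem~\ref{thm:easy}. Now let $\alpha+\beta\ge2$. If $\beta\ge1$, the class contains all $(1,1)$-instances or all $(0,2)$-instances, so Theorem~\ref{thm:hard} applies. If $\beta=0$, then $\alpha\ge2$, and we apply Lemma~\ref{lem:full} for simple preferences and Theorem~\ref{thm:clique} for arbitrary ones.
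\end{proof}

\begin{Rem}
In~\cite{LS}, $\alpha$ and $\beta$ are the exact maxima of $|F_a|$ and $|R_a|$. Padding gives hardness under that convention too. If $\beta\ge1$, add $\alpha+\beta$ unconstrained agents, and one more who needs $\alpha$ of them and rejects the other $\beta$, keeping preferences simple. An individually rational invitation contains at most $\alpha+\beta$ newcomers, and inviting exactly the unconstrained ones satisfies (IR) and (EF) for all newcomers. So both optima rise by $\alpha+\beta$. If $\beta=0$, add $\alpha+1$ agents who accept no size, one of whom needs the others. They can never be invited and always satisfy (EF).
\end{Rem}

\section{Contributions and Future Work}\label{sec:end}

We have reproved every entry of the classification, for both solution concepts. Theorem~\ref{thm:hard} obtains both parts of Theorems~4 and~5 of~\cite{LS} from one linear-size construction on an unrestricted graph. Theorem~\ref{thm:easy} replaces the three algorithms behind Theorems~1, 6 and~7 of~\cite{LS} by one rule. It also counts solutions, and it allows some agents to need someone while others reject someone, provided that each names at most one agent. The case $\alpha\ge2$, $\beta=0$ follows the known route. We have not treated the mechanism design results of~\cite{LS}, which are separate from the classification.

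Our proof still uses two reductions. By Lemma~\ref{lem:full}, hardness without rejections must come from preferences over sizes, which the first reduction does not use. It would be interesting to find one equally short construction for all three minimal hard cases.

\end{document}
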